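# The Optimal Linear Convergence Rate of Generalized Proximal Point Algorithms with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator whose inverse is Lipschitz continuous at $0$ with modulus $a$. Let $c$ bound the proximal parameters and put $\kappa=a/c$. The proximal point algorithm (PPA) and its relaxed version need $\Theta(\kappa^2\log(1/\varepsilon))$ iterations to reach accuracy $\varepsilon$. We determine the best possible complexity for two classical families that generalize the PPA. The first consists of all schemes with nonnegative relaxation and inertia, with any memory and any rule for the parameters. The second consists of all contraction (Fejér monotone) methods. For both, the answer is $\Theta(\kappa^{4/3}\log(1/\varepsilon))$. The lower bound holds on one linear operator for all parameter choices at once, and no post-processing of the iterates improves the worst-case rate. The upper bound is attained by a new inertial contraction method that stores four additional vectors. It allows inexact resolvents, nonunique solutions and an unknown modulus. Both bounds apply to the alternating direction method of multipliers (ADMM).

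## 1. Introduction

Let $T:H\to2^H$ be a maximal monotone operator on a real Hilbert space. We consider the inclusion
$$0\in T(z) \tag{1.1}$$
and assume that its solution set $Z$ is nonempty. With $J_{cT}=(I+cT)^{-1}$, the generalized PPA [8] reads
$$\tilde z^k=J_{c_kT}(z^k),\qquad z^{k+1}=z^k-\gamma(z^k-\tilde z^k),\qquad \gamma\in(0,2). \tag{1.2}$$
The choice $\gamma=1$ is the PPA of Martinet and Rockafellar [18, 24]. Applications usually impose a bound $c_k\le c$. For the ADMM, for instance, $c_k\equiv1$.

Suppose that $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$ (Definition 2.1), and put $\kappa=a/c$. Rockafellar [24] proved that the PPA with $c_k\equiv c$ then converges linearly with factor $\kappa/\sqrt{1+\kappa^2}$. Tao and Yuan [26] extended this to (1.2) and showed, by a plane rotation, that their factor is optimal for $\gamma\ge1$. Gu and Yang [11] found the optimal factor for $\gamma<1$. The best choice is $\gamma=1$, so relaxation does not improve the complexity $\kappa^2\log(1/\varepsilon)$.

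These results concern one fixed scheme. We ask for the optimal rate over the two large families to which (1.2) belongs. The first is the *generalized PPA with memory*:
$$z^{k+1}=z^k-\sum_{j=0}^k\gamma_{k,j}\,(z^j-\tilde z^j),\qquad \gamma_{k,j}\ge0,\quad 0<c_j\le c. \tag{1.3}$$
The coefficients may be unbounded and may be chosen in any way. This family contains the inertial and relaxed inertial methods [2, 4]
$$x^{k+1}=z^k-\gamma_k(z^k-\tilde z^k),\qquad z^{k+1}=x^{k+1}+\alpha_k(x^{k+1}-x^k),\qquad x^0=z^0, \tag{1.4}$$
with $\alpha_k,\gamma_k\ge0$. Indeed, by induction all increments in (1.4) lie in the cone generated by the vectors $\tilde z^j-z^j$. For the same reason, (1.3) contains heavy-ball and multistep inertia with nonnegative weights, momentum restarts, and line searches over these parameters.

The second family consists of the *contraction methods*, whose iterates never move away from the solution (Definition 2.2). This property underlies the analysis of (1.2) and of many splitting methods [6, 12].

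Outside these families the complexity is $\Theta(\kappa\log(1/\varepsilon))$. It is attained by restarted averaging [3] and by restarting the Halpern iteration [13, 15]; see [3, 21] for lower bounds. Negative momentum is also known to help on bilinear problems [9]. Inside the two families, as far as we know, no upper bound better than $\kappa^2$ and no lower bound better than $\kappa$ was available. Lower bounds for restricted methods exist in other settings, such as stationary finite-memory methods for games [10] and predetermined heavy-ball schedules for minimization [17]. An intermediate exponent also appears in the silver step sizes for gradient descent [1].

Our purpose is to show that **the optimal linear convergence factor of both families is $1-\Theta(\kappa^{-4/3})$.** For each $\kappa\ge100$ we give one operator and one starting point for which every member of either family satisfies
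$$\text{[Lower bound]}\qquad \|z^k-z^*\|\ge\tfrac13\exp\big(-150\,k\,\kappa^{-4/3}\big)\|z^0-z^*\|\quad\text{for all }k. \tag{1.5}$$
We then construct a method that belongs to both families and satisfies
$$\text{[Upper bound]}\qquad \|z^k-z^*\|\le2\exp\big(-k\,\kappa^{-4/3}/C\big)\|z^0-z^*\|\quad\text{for all }k \tag{1.6}$$
for every operator obeying Rockafellar's condition, when started near the solution. Here $C$ is an absolute constant. We have not tried to optimize constants; the proof gives $C=3\cdot10^6$.

Thus positive inertia does accelerate the PPA for general monotone operators, and contraction can be kept. Any method of better order must use a negative coefficient and must sometimes move away from the solution.

Section 2 collects preliminaries. Sections 3 and 4 prove (1.5) and (1.6). Section 5 studies what happens when the modulus is unknown or the assumption is dropped. Section 6 treats the ADMM, and Section 7 concludes.

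## 2. Preliminaries

### 2.1. Some definitions

**Definition 2.1.** The operator $T$ satisfies the *error bound* with constants $a,\tau>0$ if
$$\operatorname{dist}(z,Z)\le a\|w\|\quad\text{whenever } w\in T(z)\text{ and }\|w\|\le\tau. \tag{2.1}$$
If (2.1) holds for some $\tau$ and $Z=\{z^*\}$, then $T^{-1}$ is *Lipschitz continuous at $0$ with modulus $a$*.

The second notion is Rockafellar's condition [24]. The first is Luque's extension of it [16].

**Definition 2.2.** Fix $a$ and $c$. A *resolvent method* is a deterministic rule that chooses $z^k$ and $c_k\in(0,c]$ from $z^0,\tilde z^0,\dots,\tilde z^{k-1}$, and then receives $\tilde z^k=J_{c_kT}(z^k)$. It is a *contraction method* if $\|z^{k+1}-z^*\|\le\|z^k-z^*\|$ for all $k$ whenever $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$.

The rule may use $a$ and arbitrary computations. Every point at which the resolvent is evaluated counts as an iterate.

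Replacing $T$ by $cT$ changes $(a,\tau)$ to $(a/c,c\tau)$. **From now on we therefore assume $c=1$ and $a=\kappa$.**

### 2.2. Two examples

The example of Tao and Yuan is $Tz=-iz/\kappa$ on $H=\mathbb C$. It shows that one step of memory cannot improve Rockafellar's factor.

**Proposition 2.3.** *For this operator, let $z^{-1}=z^0\ne0$ and $z^{k+1}=z^k-\gamma_k(z^k-\tilde z^k)+\alpha_k(z^k-z^{k-1})$ with $\alpha_k,\gamma_k\ge0$. Then $|z^{k+1}|\ge\kappa(1+\kappa^2)^{-1/2}|z^k|$ for all $k$.*

*Proof.* Let $\varphi=\arctan(1/\kappa)$, and let $\mathcal C$ be the closed convex cone of numbers with argument in $[0,\pi/2+\varphi]$. The number $(\tilde z^k-z^k)/z^k$ has argument $\pi/2+\arctan(c_k/\kappa)$, so it lies in $\mathcal C$. If $(z^k-z^{k-1})/z^k\in\mathcal C$, then $\xi=(z^{k+1}-z^k)/z^k\in\mathcal C$, and hence $|1+\xi|\ge\cos\varphi$. Since $0\le\arg(1+\xi)\le\arg\xi$ for $\xi\neq0$, we also have $\xi/(1+\xi)\in\mathcal C$. This closes the induction. ∎

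Longer memory does help on a single rotation, so we combine a continuum of them. Let $0<\sigma\le1/20$ and $0\le\mu\le\sigma^2$. Define a probability measure on $i\mathbb R$ and a rational function by
$$d\nu(i\eta)=\frac{\sigma\,d\eta}{\pi(\sigma^2+\eta^2)},\qquad s(\zeta)=\zeta-\frac{\sigma^3}{\zeta}-\mu.$$
Regard $H=L^2(\nu;\mathbb C)$ as a real Hilbert space, and put
$$(Tz)(\zeta)=-s(\zeta)z(\zeta),\qquad z^0\equiv1, \tag{2.2}$$
with the natural domain. On the imaginary axis,
$$\operatorname{Re}s(i\eta)=-\mu,\qquad |s(i\eta)|\ge|\eta|+\sigma^3/|\eta|\ge2\sigma^{3/2}. \tag{2.3}$$
Hence $T$ is monotone and $I+T$ is onto, so $T$ is maximal monotone. Its only zero is $z^*=0$, and $\|z^0\|=1$. For $\kappa\ge100$ the choice $\sigma=\kappa^{-2/3}$ is admissible and gives $\|T^{-1}\|\le\kappa/2$.

### 2.3. Some known results

**Lemma 2.4** (see [5]).

1. *The set $Z$ is closed and convex, and $\|z-J_{\lambda T}(z)\|\le\operatorname{dist}(z,Z)$ for all $\lambda>0$. The graph of $T$ is sequentially closed in the weak-strong topology.*
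2. *Every monotone operator has a maximal monotone extension. Adding a continuous monotone map $H\to H$ preserves maximal monotonicity.*
3. *Suppose that $\|z^k-y\|$ is nonincreasing for each $y\in Z$ and that all weak sequential cluster points of $\{z^k\}$ lie in $Z$. Then $\{z^k\}$ converges weakly to a point of $Z$.*

Let $\mathbb C_+$ denote the open right half-plane.

**Lemma 2.5** (see [22, Chapter 4]). *Let $\Omega\subset\mathbb C_+$ be a domain containing $\sigma$. Its harmonic measure $\omega$ at $\sigma$ is a probability measure on $\partial\Omega\subset\mathbb C$ with the following properties.*

1. *If $v$ is subharmonic in $\Omega$, and upper semicontinuous and bounded above on $\overline\Omega$, then $v(\sigma)\le\int v\,d\omega$.*
2. *We have $\omega(E)\le\nu(E)$ for Borel sets $E\subset i\mathbb R$, and $\omega=\nu$ if $\Omega=\mathbb C_+$.*

## 3. The Lower Bound

Potential theory is a standard tool for polynomial iterations [7]. Used in the usual way, it ignores the signs in (1.3) and gives only the order $\kappa$. We first turn the sign condition into a growth estimate.

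### 3.1. A growth estimate

Let $\{z^k\}$ be any sequence of the form (1.3) for the example (2.2). Then $z^k$ is the restriction to $i\mathbb R$ of the rational function $p_k$ defined by
$$p_0=1,\qquad p_{k+1}=p_k+\sum_{j=0}^k\gamma_{k,j}\phi_jp_j,\qquad \phi_j=\frac{c_js}{1-c_js}. \tag{3.1}$$

**Lemma 3.1.**

1. *We have $\phi_j(\sigma)>0$ and $p_k(\sigma)=e^{\sigma t_k}$ with $0=t_0\le t_1\le\cdots$. If $t_{k+1}=t_k$, then $p_{k+1}=p_k$.*
2. *There are real numbers $\zeta_j>1$ such that $p_k(\zeta)\prod_{j<k}\frac{\zeta_j-\zeta}{\zeta_j+\zeta}$ is bounded on $\overline{\mathbb C}_+$ for each $k$.*

*Proof.* The first assertion follows from $0<s(\sigma)<1$ and $\gamma_{k,j}\ge0$. The function $\phi_j$ equals $-1$ at $0$ and at $\infty$. Its poles are the roots of $\zeta^2-(\mu+1/c_j)\zeta-\sigma^3$. One root is negative and the other is some $\zeta_j>1$. So $\phi_j(\zeta)\frac{\zeta_j-\zeta}{\zeta_j+\zeta}$ is bounded on $\overline{\mathbb C}_+$, and the second assertion follows from (3.1) by induction. ∎

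Write $\zeta=x+iy$ and consider the truncated sector
$$S=\{\zeta:\ x\ge4\sigma,\ |y|\le x/3\}.$$
The single value $p_k(\sigma)$ controls $p_k$ on the whole boundary of $S$.

**Lemma 3.2.** *For all $k$ and all $\zeta\in\partial S$,*
$$\log|p_k(\zeta)|\le t_k\,(x+5|\zeta|^2). \tag{3.2}$$

*Proof.* Fix $\zeta\in\partial S$ and write $s=s(\zeta)$, $s_0=s(\sigma)$. Put
$$\psi_j=\frac{\sigma\phi_j(\zeta)}{\phi_j(\sigma)}=\frac{\sigma}{s_0}\Big(s+\frac{c_js(s-s_0)}{1-c_js}\Big).$$
We first show that $\psi_j$ is close to $\zeta$. From $|\zeta|\ge4\sigma$, $\sigma\le1/20$ and $\sigma-2\sigma^2\le s_0\le\sigma$ we get
$$|s-\zeta|\le\tfrac54\sigma^2\le\tfrac5{64}|\zeta|^2,\qquad |s|\le\tfrac{65}{64}|\zeta|,\qquad 0\le\frac{\sigma}{s_0}-1\le\min\big\{\tfrac19,\tfrac59|\zeta|\big\}.$$
Also $s_0<\operatorname{Re}s\le x$ and $|\operatorname{Im}s|\ge|y|$. In particular $|s-s_0|\le|s|$.

On the vertical side of $S$ we have $|1-c_js|\ge1-4\sigma\ge4/5$. On the two rays, $|1-c_js|$ is at least the distance from $1$ to the line $\mathbb Rs$, which is $|\operatorname{Im}s|/|s|\ge1/\sqrt{10}$. Therefore
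$$|\psi_j-\zeta|\le\Big(\tfrac5{64}+\tfrac59\cdot\tfrac{65}{64}+\tfrac{10}9\sqrt{10}\,\big(\tfrac{65}{64}\big)^2\Big)|\zeta|^2\le5|\zeta|^2. \tag{3.3}$$

Next we read (3.1) as a delay equation. On each nondegenerate interval $[t_n,t_{n+1}]$ set
$$p(t)=p_n(\zeta)+\frac{e^{\sigma t}-p_n(\sigma)}{p_{n+1}(\sigma)-p_n(\sigma)}\big(p_{n+1}(\zeta)-p_n(\zeta)\big).$$
By Lemma 3.1, $p$ is continuous and $p(t_j)=p_j(\zeta)$ for all $j$. Let $X=x+5|\zeta|^2$ and $q(t)=e^{-Xt}p(t)$. On $(t_n,t_{n+1})$, (3.1) gives
$$q'(t)=-Xq(t)+\sum_{j=0}^n\pi_j\psi_j\,e^{-(X-\sigma)(t-t_j)}q(t_j),\qquad \pi_j=\frac{\gamma_{n,j}\phi_j(\sigma)p_j(\sigma)}{p_{n+1}(\sigma)-p_n(\sigma)}. \tag{3.4}$$
The weights $\pi_j$ are nonnegative and sum to one.

Let $M=M(t)=\max_{[0,t]}|q|$. By (3.3), $|\psi_j|\le\frac54X$, so $|q'|\le\frac94XM$ almost everywhere on $[0,t]$. Hence
$$\big|\operatorname{Im}\big(\overline{q(t)}q(t_j)\big)\big|\le M\,|q(t_j)-q(t)|\le\tfrac94XM^2(t-t_j).$$
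Using (3.3) and $\frac94|y|\le\frac34x\le X-\sigma$, we obtain
$$\operatorname{Re}\big(\psi_j\overline{q(t)}q(t_j)\big)\le XM^2\big(1+\tfrac94|y|(t-t_j)\big)\le XM^2e^{(X-\sigma)(t-t_j)}.$$
By (3.4), it follows that $(|q|^2)'\le0$ at almost every $t$ with $|q(t)|=M(t)$. At almost every such point, $M$ and $|q|$ have the same derivative. Where $|q(t)|<M(t)$, the function $M$ is locally constant. Since $M$ is Lipschitz and nondecreasing, $M\equiv1$. The inequality $|q(t_k)|\le1$ is (3.2). ∎

### 3.2. The scheme (1.3)

**Theorem 3.3.** *Let $g(\zeta)=\zeta/(\zeta+\sigma)$. For the example (2.2), every sequence of the form (1.3) satisfies*
$$\|z^k\|\ge\|gz^k\|\ge\tfrac13e^{-150\sigma^2k}\qquad(k\ge0). \tag{3.5}$$
*In particular, (1.5) holds when $\kappa\ge100$ and $\sigma=\kappa^{-2/3}$.*

*Proof.* Let $\Omega=\mathbb C_+\setminus S$, and let $\omega$ be its harmonic measure at $\sigma$. We claim that
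$$\int_{\partial S}x\,d\omega\le\sigma,\qquad \varrho:=\omega(i\mathbb R)\ge\tfrac34,\qquad \int_{\partial S}|\zeta|^2d\omega\le11\sigma^2. \tag{3.6}$$
The first inequality is Lemma 2.5 applied to $-x$. It implies the second because $x\ge4\sigma$ on $\partial S$.

For the third, let $h(\zeta)=\operatorname{Re}\big(\zeta\sqrt{16\sigma^2-\zeta^2}\big)$, with the principal root. This function is harmonic in $\Omega$, continuous on $\overline\Omega$, and even in $y$. For $y\ge0$ the root has the form $\alpha-i\beta$ with $\alpha,\beta\ge0$ and $\alpha\beta=xy$. Thus $h=x\alpha+y\beta\ge2xy$, and $h\ge2x|y|$ on all of $\overline\Omega$. Lemma 2.5 applied to $-h$ gives $\int h\,d\omega\le\sqrt{15}\,\sigma^2$. On the rays $x^2\le\frac32h$, and on the vertical side $x^2=4\sigma x$. So $|\zeta|^2\le\frac{10}9(\frac32h+4\sigma x)$ on $\partial S$, and (3.6) follows.

Put $f=gp_k$. We have $|g|\le1$ on $\overline{\mathbb C}_+$ and $g(\sigma)=1/2$. The points $\zeta_j$ lie in the interior of $S$, so $f$ is bounded on $\overline\Omega$. Applying Lemma 2.5 to $\log|f|$ and using (3.2) and (3.6), we get
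$$\sigma t_k-\log2\le\int_{i\mathbb R}\log|f|\,d\omega+t_k(\sigma+55\sigma^2).$$
The terms $\sigma t_k$ cancel. By Jensen's inequality and $\omega\le\nu$ on $i\mathbb R$, the integral is at most $\frac\varrho2\log(\|f\|^2/\varrho)$. Hence
$$\|f\|\ge\sqrt\varrho\,\big(2e^{55\sigma^2t_k}\big)^{-1/\varrho}\ge\tfrac13e^{-74\sigma^2t_k}.$$
This proves (3.5) when $t_k\le2.01k$.

If $t_k>2.01k$, apply Lemma 2.5 on $\mathbb C_+$ to the modulus of $f\prod_{j<k}\frac{\zeta_j-\zeta}{\zeta_j+\zeta}$. This gives
$$\|f\|\ge\int|f|\,d\nu\ge\tfrac12e^{\sigma t_k}\Big(\frac{1-\sigma}{1+\sigma}\Big)^k\ge\tfrac12e^{\sigma(t_k-2.01k)}\ge\tfrac12.\qquad∎$$

The operator does not depend on $k$ or on the coefficients. So (1.5) holds even if the coefficients are optimized with full knowledge of $T$ and $z^*$.

### 3.3. Contraction methods

**Lemma 3.4.** *Run a contraction method on any maximal monotone $T$ and put $u^j=z^j-\tilde z^j$. If $0\notin\operatorname{conv}\{u^0,\dots,u^k\}$, then $z^k-z^{k+1}$ is a nonnegative combination of $u^0,\dots,u^k$.*

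*Proof.* Suppose not. A finitely generated cone is closed, so some $e\in H$ satisfies
$$\langle u^j,e\rangle\le0<\langle z^k-z^{k+1},e\rangle\qquad(j\le k).$$
By the hypothesis, some vector has negative inner product with every $u^j$. Adding a small multiple of it to $e$ makes all these inequalities strict. For a large positive multiple $y$ of $e$ we then have
$$\langle u^j,\tilde z^j-y\rangle>0\quad(j\le k),\qquad \|z^{k+1}-y\|>\|z^k-y\|.$$
For small $\tau>0$, the pairs $(\tilde z^j,u^j/c_j)$ and the pairs $(y,w')$ with $\|w'\|\le2\tau$ therefore form a monotone set. Let $T'$ be a maximal monotone extension of it.

If $w\in T'(z)$ and $\|w\|\le\tau$, then $\langle z-y,w-w'\rangle\ge0$ for all $\|w'\|\le2\tau$, which forces $z=y$. So $(T')^{-1}$ is Lipschitz continuous at $0$ with modulus $\kappa$, and the solution is $y$. The method receives the same answers from $T'$ as from $T$. Its step from $z^k$ to $z^{k+1}$ thus moves away from the solution, a contradiction. ∎

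**Theorem 3.5.** *On the example (2.2), every contraction method generates a sequence of the form (1.3). Hence it satisfies (3.5), and it satisfies (1.5) when $\kappa\ge100$ and $\sigma=\kappa^{-2/3}$.*

*Proof.* Suppose that $z^0,\dots,z^k$ have the form (1.3). A convex combination $\sum\lambda_ju^j$ is the restriction of the rational function $-\sum\lambda_j\phi_jp_j$. This function is negative at $\sigma$, so it is nonzero in $H$. Lemma 3.4 now gives the induction step. ∎

### 3.4. Arbitrary outputs

One might hope to gain by reporting an average or an extrapolation of the iterates. A standard indistinguishability argument [20] shows that this cannot improve the order of the worst-case rate.

**Theorem 3.6.** *Let $\kappa\ge100$ and $k\ge1$. Consider a resolvent method that has the form (1.3) or is a contraction method. Let its output $\hat z$ be any function of $z^0,\tilde z^0,\dots,\tilde z^{k-1}$. Then there are a starting point $z^0\neq z^*$ and a maximal monotone operator with $\kappa$-Lipschitz inverse for which*
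$$\|\hat z-z^*\|\ge\tfrac1{20}\,\kappa^{-1/3}\exp\big(-150\,k\,\kappa^{-4/3}\big)\|z^0-z^*\|.$$

*Proof.* Run the method on (2.2) with $\sigma=\kappa^{-2/3}$ and $\mu=\sigma^2$. Put $\rho=\frac13e^{-150\sigma^2k}$. The sequence $z^0,\dots,z^j,\tilde z^j$ has the form (1.3), so $\|\tilde z^j\|\ge\rho$ for $j<k$.

The set where $|s|\le3/\kappa$ has positive measure. Choose $y\in H$ supported there with $\|y\|=\rho\kappa^{-1/3}/6$. Then $\|Ty\|\le\mu\rho/2$. Define
$$T_\pm(z)=Tz\mp\chi(z)\,Ty,\qquad \chi(z)=\min\{1,\max\{0,2-2\|z\|/\rho\}\}.$$
The perturbation is $\mu$-Lipschitz and $T-\mu I$ is maximal monotone. So $T_\pm$ is maximal monotone by Lemma 2.4. Moreover
$$\|T_\pm z-T_\pm z'\|\ge(2/\kappa-\mu)\|z-z'\|\ge\|z-z'\|/\kappa,\qquad T_\pm(\pm y)=0.$$
Both operators agree with $T$ at the points $\tilde z^j$, $j<k$, so they produce the same output. For one of them, $\|\hat z-z^*\|\ge\|y\|$. Finally, $\|z^0-z^*\|\le1+\|y\|\le10/9$. ∎

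## 4. Convergence of an Optimal Scheme

### 4.1. The scheme

For $n>0$ and a bounded sequence $f$ indexed by $\mathbb Z$, define the moving average
$$(A_nf)^k=\frac1{n+1}\sum_{j\ge0}\Big(\frac n{n+1}\Big)^jf^{k-j}=\frac{n(A_nf)^{k-1}+f^k}{n+1}.$$
Fix $\ell\ge64$ and put
$$m=\ell^{2/3},\qquad A=A_\ell,\qquad K=\tfrac15A^2(4A+A_m).$$
Then $(Kf)^k=\sum_{j\ge0}K_jf^{k-j}$, with nonnegative weights that sum to one and decay geometrically. Set $z^k=z^0$ for $k<0$, and let
$$d^k=z^k-z^{k-1},\qquad b^k=\tfrac12\big(\|z^k\|^2-\|z^{k-1}\|^2\big),\qquad v^k=(Kd)^k,\qquad \beta_k=(Kb)^k. \tag{4.1}$$
These quantities can be updated by storing four vectors and four scalars. For every $z\in H$,
$$\beta_k-\langle v^k,z\rangle=\tfrac12\sum_{j\ge0}K_j\big(\|z^{k-j}-z\|^2-\|z^{k-j-1}-z\|^2\big). \tag{4.2}$$

The scheme is
$$\begin{cases}
\text{find }\tilde z^k\text{ and }u^k\in T(\tilde z^k)\text{ with }\|z^k-\tilde z^k-u^k\|\le\tfrac13\|z^k-\tilde z^k\|,\\[3pt]
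\theta_k=\min\Big\{1,\max\Big\{0,\dfrac{\beta_k-\langle v^k,z^k-u^k\rangle}{\|v^k\|^2}\Big\}\Big\}\quad(\theta_k=0\text{ if }v^k=0),\\[7pt]
z^{k+1}=z^k-u^k+\theta_kv^k.
\end{cases} \tag{4.3}$$
The inexactness criterion is that of Solodov and Svaiter [25]. The *exact version* takes $\tilde z^k=J_T(z^k)$ and $u^k=z^k-\tilde z^k$, so that
$$z^{k+1}=J_T(z^k)+\theta_kv^k.$$
This is an inertial PPA with smoothed momentum, and it has the form (1.3).

The last step of (4.3) is a truncated projection onto an aggregated half-space, as in surrogate projection methods [14]. What is new is the choice of $K$. To motivate it, consider a rotation of frequency $t$ and let $\ell$ be a large multiple of $\kappa$. The resolvent damps the rotation at a rate of order $t^2$. The inertial term damps frequencies between $1/\kappa$ and $1/m$ at a rate of order at least $m/\ell^2$. The rates $m^{-2}$ and $m/\ell^2$ balance at $m=\ell^{2/3}$.

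### 4.2. Global convergence

No error bound is needed in this subsection. Put $r^k=z^k-\tilde z^k$ and
$$\Delta_k(y)=\|z^k-y\|^2-\|z^{k+1}-y\|^2,\qquad \Gamma_k=\max_{0\le\theta\le1}\Big\{2\theta\big(\beta_k-\langle v^k,z^k-u^k\rangle\big)-\theta^2\|v^k\|^2\Big\}.$$

**Theorem 4.1** (Contraction). *For all $k\ge0$ and $y\in Z$, we have $\Gamma_k\ge\|\theta_kv^k\|^2$ and*
$$\Delta_k(y)\ge2\langle u^k,\tilde z^k-y\rangle+\tfrac89\|r^k\|^2+\Gamma_k. \tag{4.4}$$
*All three terms on the right are nonnegative.*

*Proof.* Suppose that $\Delta_j(y)\ge0$ for all $j<k$. Then $\beta_k\le\langle v^k,y\rangle$ by (4.2). In particular $\beta_k\le0$ if $v^k=0$. So in all cases $\theta_k$ attains the maximum defining $\Gamma_k$, and $\Gamma_k\ge\|\theta_kv^k\|^2$. Expanding squares gives
$$\|z^{k+1}-y\|^2\le\|z^k-u^k-y\|^2-\Gamma_k$$
and
$$\|z^k-u^k-y\|^2=\|z^k-y\|^2-2\langle u^k,\tilde z^k-y\rangle-\|r^k\|^2+\|r^k-u^k\|^2.$$
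The inexactness criterion yields (4.4). The inner product in (4.4) is nonnegative by monotonicity, which completes the induction. ∎

The exact version is therefore a contraction method. It even satisfies $\|z^{k+1}-y\|\le\|J_T(z^k)-y\|$, so it retains Rockafellar's one-step estimate.

**Theorem 4.2** (Global convergence). *The sequence generated by (4.3) converges weakly to a point of $Z$.*

*Proof.* By (4.4), $r^k\to0$, and hence $u^k\to0$. Apply parts 1 and 3 of Lemma 2.4. ∎

### 4.3. Linear convergence

Assume now the error bound with constants $\kappa\ge1$ and $\tau$, and let
$$R:=\operatorname{dist}(z^0,Z)\le\kappa\tau.$$
By (4.2) the scheme commutes with translations. So we may assume that the projection of $z^0$ onto $Z$ is $0$. Then $\|z^k\|\le R$ for all $k$.

We have $\frac12\|u^k\|^2\le\frac89\|r^k\|^2$ and $\|d^{k+1}\|^2\le\frac32\|u^k\|^2+3\Gamma_k$. Summing (4.4) with $y=0$ therefore gives
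$$\sum_{k\ge0}\big(\tfrac12\|u^k\|^2+\Gamma_k\big)\le R^2,\qquad \sum_{k\ge0}\|r^k\|^2\le\tfrac98R^2,\qquad \sum_k\|d^k\|^2\le3R^2. \tag{4.5}$$

On $[-\pi,\pi]$ define the measure $d\Lambda=\frac1{2\pi}\|\sum_kd^ke^{-ikt}\|^2dt$, using the complexification of $H$. Put $\xi=1-e^{-it}$ and $Y=|\xi|^2=2\operatorname{Re}\xi$. The Fourier multiplier of $A_n$ is $(1+n\xi)^{-1}$, and its squared modulus is
$$\alpha_n=\frac1{1+n(n+1)Y}.$$
Write $\alpha=\alpha_\ell$. Let $A^*$ be the adjoint of $A$, that is, the same average taken over $f^{k+j}$. Using Parseval's identity, define
$$E_j=\int\alpha^j\,d\Lambda=\sum_{k\in\mathbb Z}\|(A^{*j}d)^k\|^2,\qquad F=\int\alpha\,\alpha_m\,d\Lambda.$$
Then $\sum_k\|v^k\|^2\le E_2\le E_0\le3R^2$.

The first lemma measures what the inertial steps gain.

**Lemma 4.3.** *We have*
$$\ell E_2+mF\le16\ell E_3+35R^2. \tag{4.6}$$

*Proof.* Let $V_k=\beta_k-\langle v^k,z^k\rangle$. By (4.1),
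$$V_k=-\sum_{j\ge0}K_j\big\langle d^{k-j},\tfrac12d^{k-j}+d^{k-j+1}+\dots+d^k\big\rangle.$$
This vanishes for $k\le0$. It is absolutely summable in $k$ because $\sum_j jK_j<\infty$.

Taking $\theta=1$ in the definition of $\Gamma_k$ gives $\Gamma_k\ge2V_k-\|u^k\|^2-2\|v^k\|^2$. So (4.5) implies
$$\sum_kV_k\le4R^2. \tag{4.7}$$

On the other hand,
$$\sum_k\langle d^k,d^{k+j}\rangle=\int\cos(jt)\,d\Lambda,\qquad \tfrac12+\cos t+\dots+\cos jt=\frac{\operatorname{Re}(\xi e^{-ijt})}{Y}.$$
It follows that
$$5\sum_kV_k=\int(4\Phi_\ell+\Phi_m)\,d\Lambda,\qquad \Phi_n=-\frac1Y\operatorname{Re}\frac{\xi}{(1+\ell\xi)^2(1+n\xi)}.$$
Using $\operatorname{Re}\xi=Y/2$ and $\operatorname{Re}\xi^2=Y^2/2-Y$, we compute
$$\Phi_n=\alpha^2\alpha_n\Big[\big(\ell^2n-\ell n-\tfrac12\ell^2\big)Y-2\ell-n-\tfrac12-\tfrac12\ell^2nY^2\Big].$$
Substitute $\ell(\ell+1)Y\alpha=1-\alpha$. For $0<n\le\ell$ this yields
$$\begin{aligned}
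\Phi_n&\ge\alpha_n\Big[(n-\tfrac52)\alpha(1-\alpha)-(2\ell+n+\tfrac12)\alpha^2-\tfrac12(1-\alpha)^2\Big]\\
&\ge n\alpha\alpha_n-2(\ell+n)\alpha^2\alpha_n-1.
\end{aligned}$$
Since $m\le\ell/2$, we get
$$4\Phi_\ell+\Phi_m\ge\ell\alpha^2-16\ell\alpha^3+m\alpha\alpha_m-5.$$
Integrating and using (4.7) and $E_0\le3R^2$ proves (4.6). ∎

The second lemma controls $E_3$. It applies the error bound at auxiliary points built from averages of future iterates. Averaging the monotonicity inequality is familiar from ergodic estimates [19]. For any sequence $f$, write $\bar f=A^{*2}f$.

**Lemma 4.4.** *For $k\ge0$ let $x^k=J_{\kappa T}(\bar z^k)$ and $e_k=\|\bar z^k-x^k\|$. Put $Q=\sum_{k\ge0}e_k^2$. Then $\operatorname{dist}(\bar z^k,Z)\le2e_k$, and*
$$Q\le4\kappa R^2+32\kappa^2E_2,\qquad \ell E_3\le21R^2+4Q/\ell. \tag{4.8}$$

*Proof.* The vector $q^k=(\bar z^k-x^k)/\kappa$ lies in $T(x^k)$, and $\|q^k\|\le R/\kappa\le\tau$ by Lemma 2.4. Let $y^k$ be the projection of $x^k$ onto $Z$. The error bound gives
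$$\|x^k-y^k\|\le e_k,\qquad \|\bar z^k-y^k\|\le2e_k.$$

We need a telescoping inequality. Let $W$ be $A^{*2}$ or $A^{*3}$, with weights $W_j$, and let $w=Wz$. The variance $U_k=\sum_jW_j\|z^{k+j}\|^2-\|w^k\|^2$ lies in $[0,R^2]$. For every $y$,
$$\sum_jW_j\Delta_{k+j}(y)=U_k-U_{k+1}+\|w^k-y\|^2-\|w^{k+1}-y\|^2.$$
Consequently, for every $n\ge0$,
$$\sum_{k=0}^n\sum_jW_j\Delta_{k+j}(y^k)\le R^2+2\sum_{k=0}^n\langle w^{k+1}-w^k,y^k-w^k\rangle. \tag{4.9}$$

*First inequality.* By monotonicity and (4.4), for all $j\ge0$,
$$\langle q^k,\tilde z^j-x^k\rangle\le\langle u^j,\tilde z^j-x^k\rangle\le\tfrac12\Delta_j(y^k)+\langle u^j,y^k-x^k\rangle.$$
Average over $j\ge k$ with the weights of $W=A^{*2}$, and use $\tilde z^j=z^j-r^j$. This gives
$$e_k^2\le\frac\kappa2\sum_jW_j\Delta_{k+j}(y^k)+e_k\big(\kappa\|\bar u^k\|+\|\bar r^k\|\big).$$
Since $u^k=\theta_kv^k-d^{k+1}$, we have $\sum_{k\ge0}\|\bar u^k\|^2\le4E_2$. Let $Q_n=\sum_{k=0}^ne_k^2$. Then (4.9), (4.5) and the Cauchy–Schwarz inequality give
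$$Q_n\le\frac\kappa2R^2+\sqrt{Q_n}\Big(4\kappa\sqrt{E_2}+\sqrt{9/8}\,R\Big).$$
Hence $Q_n\le\kappa R^2+32\kappa^2E_2+\frac94R^2$. Letting $n\to\infty$ proves the first inequality.

*Second inequality.* Take $W=A^{*3}$. Then $w=A^*\bar z$, so
$$w^k-\bar z^k=\ell(w^{k+1}-w^k),\qquad E_3=\sum_{k\in\mathbb Z}\|w^{k+1}-w^k\|^2.$$
The left side of (4.9) is nonnegative. Therefore
$$2\ell\sum_{k\ge0}\|w^{k+1}-w^k\|^2\le R^2+4\sum_{k\ge0}e_k\|w^{k+1}-w^k\|,$$
and Young's inequality gives $\ell\sum_{k\ge0}\|w^{k+1}-w^k\|^2\le R^2+4Q/\ell$.

It remains to treat $k<0$. The sequence $z^j-z^0$ vanishes for $j\le0$ and is bounded by $2R$. The weights of $A^{*2}$ and $A^{*3}$ have means $2\ell$ and $3\ell$. Summing their tails gives
$$\sum_{k<0}\|w^k-\bar z^k\|\le\sum_{k<0}\big(\|w^k-z^0\|+\|\bar z^k-z^0\|\big)\le10\ell R.$$
Each term on the left is at most $2R$. Thus $\ell\sum_{k<0}\|w^{k+1}-w^k\|^2\le20R^2$, which completes the proof. ∎

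By *clearing the memory* we mean starting (4.3) again from the current iterate. This does not move the iterate, so it preserves Theorems 4.1 and 4.2 and the form (1.3).

**Theorem 4.5** (Linear convergence). *Let $T$ satisfy the error bound with constants $\kappa\ge1$ and $\tau$. Let $R=\operatorname{dist}(z^0,Z)\le\kappa\tau$ and $\ell\ge64\kappa$. Then the sequence generated by (4.3) satisfies*
$$\sum_{k\ge0}\operatorname{dist}(z^k,Z)^2\le1800\,\ell^{4/3}R^2. \tag{4.10}$$
*If the memory is cleared every $N=\lceil7200\,\ell^{4/3}\rceil$ iterations, then*
$$\operatorname{dist}(z^k,Z)\le2^{-\lfloor k/N\rfloor}R, \tag{4.11}$$
*and $z^k$ converges strongly to some $z^\infty\in Z$ with $\|z^k-z^\infty\|\le2\operatorname{dist}(z^k,Z)$. For $\ell=64\kappa$ and $Z=\{z^*\}$, this gives (1.6).*

*Proof.* Insert (4.8) into (4.6) and use $\ell\ge64\kappa$:
$$\ell E_2+mF\le371R^2+\frac{64}\ell\big(4\kappa R^2+32\kappa^2E_2\big)\le375R^2+\tfrac12\ell E_2.$$
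Hence $mF\le375R^2$ and $\ell E_2\le750R^2$. By (4.8), $Q\le6\ell R^2$.

Since $\ell^2Y\alpha\le1$, we have
$$\ell^2\alpha=\ell^2\alpha\alpha_m\big(1+m(m+1)Y\big)\le\ell^2\alpha\alpha_m+m(m+1).$$
With $\ell^2=m^3$ and $m\ge16$, integration gives
$$\ell^2E_1\le\ell^2F+3m(m+1)R^2\le379\,m^2R^2.$$
Now $z-\bar z=(I+A^*)(z-A^*z)$ and $(z-A^*z)^k=-\ell(A^*d)^{k+1}$. So $\sum_k\|z^k-\bar z^k\|^2\le4\ell^2E_1$. Using Lemma 4.4 and $\ell\le m^2/4$, we obtain
$$\Big(\sum_{k\ge0}\operatorname{dist}(z^k,Z)^2\Big)^{1/2}\le2\sqrt{379}\,mR+2\sqrt{6\ell}\,R\le42\,mR.$$
This proves (4.10).

The distances are nonincreasing, so (4.10) gives $\operatorname{dist}(z^N,Z)\le R/2$. Repeating this proves (4.11). Finally, Theorem 4.1 gives $\|z^n-z^k\|\le2\operatorname{dist}(z^k,Z)$ for $n\ge k$, which yields the assertion about $z^\infty$. ∎

**Remark 4.6.** From an arbitrary starting point we have $u^k\to0$ and $r^k\to0$, so the error bound forces $\operatorname{dist}(z^k,Z)\to0$. The rate (4.11) therefore holds after finitely many cycles of $N$ iterations.

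## 5. Further Study on the Assumption

The constants in the error bound need not be known. Start with $\ell=64$ and run (4.3) in cycles of $\lceil7200\,\ell^{4/3}\rceil$ iterations, clearing the memory after each cycle. After the $j$th cycle with the current value of $\ell$, test whether
$$\|r^k\|\le2^{-j}\ell\,\|r^0\|, \tag{5.1}$$
where $r^0$ is the very first residual. If the test fails, double $\ell$ and reset $j$ to zero.

**Theorem 5.1.** *Let $T$ satisfy the error bound with constants $\kappa,\tau$, and let $z^0$ be arbitrary. Put $R=\operatorname{dist}(z^0,Z)$ and $\hat\kappa=\max\{1,\kappa,R/\tau\}$. For $0<\varepsilon<1$, this procedure reaches $\operatorname{dist}(z^k,Z)\le\varepsilon R$ within $O\big(\hat\kappa^{4/3}\log(2\hat\kappa/\varepsilon)\big)$ iterations.*

*Proof.* The error bound also holds with $\hat\kappa$, so we may assume $\kappa=\hat\kappa$. We have
$$\sqrt{8/9}\,\|r^k\|\le\operatorname{dist}(z^k,Z)\le\|r^k\|+\kappa\|u^k\|\le\tfrac73\kappa\|r^k\|. \tag{5.2}$$
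The first inequality follows from (4.4). The second follows from the error bound if $\|u^k\|\le\tau$, and from $R\le\kappa\tau$ otherwise.

By (4.11) and (5.2), the test never fails when $\ell\ge64\kappa$. So $\ell\le128\kappa$ throughout. If the $j$th test is passed, (5.2) gives $\operatorname{dist}(z^k,Z)\le320\kappa^22^{-j}R$. Each value of $\ell$ is therefore used for at most $\lceil\log_2(320\kappa^2/\varepsilon)\rceil$ cycles before the accuracy is reached. Summing over the values of $\ell$, which grow geometrically, proves the claim. ∎

The error bound itself cannot be dropped. Without it, the PPA has residual $O(k^{-1/2})$, and no scheme (1.3) improves this order.

**Corollary 5.2.** *For each $k\ge1$ there are a linear maximal monotone $T$ and a point $z^0$ with $\operatorname{dist}(z^0,Z)=1$ such that every sequence (1.3) satisfies $\|z^k-J_T(z^k)\|\ge1/(90\sqrt k)$.*

*Proof.* Take (2.2) with $\mu=0$ and $\sigma=1/(20\sqrt k)$. By (2.3), on the imaginary axis
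$$\Big|\frac{s}{1-s}\Big|\ge\frac{|\eta|}{\sqrt{1+\eta^2}}\ge\sigma|g|.$$
By (3.5), the residual is at least $\frac\sigma3e^{-3/8}\ge1/(90\sqrt k)$. ∎

## 6. Application to ADMM

Consider
$$\min_x\ f(x)+g(Mx), \tag{6.1}$$
where $f$ and $g$ are closed proper convex functions on Euclidean spaces and $M$ has full column rank. Assume that a Karush–Kuhn–Tucker point exists. For a penalty $\lambda>0$, one ADMM sweep maps $z$ to $G(z)=p+\lambda Mx$, where
$$w=\arg\min_{w'}\Big\{g(w')+\tfrac1{2\lambda}\|z-\lambda w'\|^2\Big\},\qquad p=z-\lambda w,$$
$$x=\arg\min_{x'}\Big\{f(x')+\langle p,Mx'\rangle+\tfrac\lambda2\|Mx'-w\|^2\Big\}.$$
By [8], $G=J_T$ for the maximal monotone operator $T=G^{-1}-I$, and the zeros of $T$ yield primal-dual solutions. With $c_j\equiv1$, the scheme (1.3) covers the generalized ADMM and its inertial variants in the variable $z=p+\lambda w$.

**Theorem 6.1.**

1. *If $f$ and $g$ are piecewise linear-quadratic, then $T$ satisfies an error bound. The procedure of Theorem 5.1, in its exact version, needs $O(\hat\kappa^{4/3}\log(2\hat\kappa/\varepsilon))$ sweeps and never increases the distance to any zero of $T$.*
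2. *Let $\kappa\ge100$ and $n\ge1$. There are a problem (6.1), with $f=0$ on $\mathbb R^n$ and $g$ the indicator of a subspace of $\mathbb R^{2n}$, and a point $z^0\neq z^*$ with the following property. For every $\lambda>0$, $T^{-1}$ is $\kappa$-Lipschitz, and every sequence (1.3) with $c_j\equiv1$ satisfies (1.5) for $k\le2n-1$.*

*Proof.* In the first case the graph of $T$ is a finite union of polyhedra. Robinson's theorem [23] states that (2.1) holds for every such operator, with some constants. Theorems 4.1 and 5.1 now apply.

For the second assertion, take (2.2) with $\mu=0$ and $\sigma=\kappa^{-2/3}$. On the imaginary axis write $s=i\tan\varphi$, so that $\phi_j=(e^{2i\varphi}-1)/2$. By (3.1), $|p_k|^2$ is a polynomial of degree at most $k$ in $\cos2\varphi$.

Apply $n$-point Gauss quadrature to the distribution of $\cos2\varphi$ under $\nu$. We obtain angles $\varphi_l\in(0,\pi/2)$ with $\tan\varphi_l\ge2/\kappa$, and weights $\nu_l>0$, that integrate all polynomials of degree at most $2n-1$ exactly.

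Identify $\mathbb R^{2n}$ with $\mathbb C^n$. Let $(Mx)_l=e^{i\varphi_l}x_l$, let $g$ be the indicator of $\mathbb R^n\subset\mathbb C^n$, and put $z^0_l=\sqrt{\nu_l}$. Then $\lambda w=\operatorname{Re}z$ and $p=i\operatorname{Im}z$. The vector $\lambda Mx$ is the projection of $\lambda w-p$ onto the range of $M$. Hence
$$G(z)_l=\tfrac12(1+e^{2i\varphi_l})z_l,\qquad (Tz)_l=-i\tan(\varphi_l)\,z_l.$$
For any coefficients and $k\le2n-1$, the norm $\|z^k\|$ equals the norm obtained in (2.2) with the same coefficients. Theorem 3.3 finishes the proof. ∎

## 7. Conclusion

Under Rockafellar's condition, proximal point methods fall into three levels of complexity. Relaxation, even with a heavy-ball term, needs order $\kappa^2$ iterations per digit of accuracy. Nonnegative memory needs order $\kappa^{4/3}$, and so do the best contraction methods. The order $\kappa$ requires negative coefficients and steps that can move away from the solution. The exponent $4/3$ is sharp, while the best constant in front of $\kappa^{4/3}$ remains open.

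## References

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule*, J. ACM, 72 (2025).

[2] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., 9 (2001), pp. 3–11.

[3] D. Applegate, O. Hinder, H. Lu and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program., 201 (2023), pp. 133–184.

[4] H. Attouch and A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program., 184 (2020), pp. 243–287.

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[6] P. L. Combettes, *The geometry of monotone operator splitting methods*, Acta Numer., 33 (2024), pp. 487–632.

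[7] T. A. Driscoll, K.-C. Toh and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[8] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293–318.

[9] G. Gidel et al., *Negative momentum for improved game dynamics*, AISTATS, 2019.

[10] N. Golowich, S. Pattathil and C. Daskalakis, *Tight last-iterate convergence rates for no-regret learning in multi-player games*, NeurIPS, 2020.

[11] G. Gu and J. Yang, *On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems*, arXiv:1905.04537.

[12] B. S. He, *A class of projection and contraction methods for monotone variational inequalities*, Appl. Math. Optim., 35 (1997), pp. 69–76.

[13] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021), pp. 57–87.

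[14] K. C. Kiwiel, *Block-iterative surrogate projection methods for convex feasibility problems*, Linear Algebra Appl., 215 (1995), pp. 225–259.

[15] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405–418.

[16] F. J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Optim., 22 (1984), pp. 277–293.

[17] J. Ma and J. Zhang, *A lower bound for the heavy-ball method on smooth convex functions*, arXiv:2609.08656.

[18] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle, 4 (1970), pp. 154–158.

[19] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim., 20 (2010), pp. 2755–2787.

[20] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

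[21] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, ICML, 2022.

[22] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[23] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Study, 14 (1981), pp. 206–214.

[24] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[25] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[26] M. Tao and X. Yuan, *On the optimal linear convergence rate of a generalized proximal point algorithm*, J. Sci. Comput., 74 (2018), pp. 826–850.
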